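\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist{topsep=3pt,itemsep=0pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\SC}{\mathrm{SC}}

\begin{document}

\begin{center}
{\large\bf The Empirical Meaning of Continuity\\ for Monotone Preferences on Finite Products:\\[0.4em] A Hierarchy of Solvability Axioms}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\bf Abstract:} Continuity changes which finite data sets other axioms allow. K\"obberling and Wakker (2003) held that its primary empirical meaning is restricted solvability, and noted that its further implications had not been identified. We identify them for weakly monotone weak orders on finite products of ordered sets. By Theorem 1, relative to any universal axioms, continuity on connected factors allows exactly the same data as a solvability axiom for finite systems of comparisons. The other theorems assume strict monotonicity, no best or worst levels, order denseness, restricted solvability and a strengthened Archimedean axiom. Theorem 2 gives a continuous completion that preserves every axiom in which no variable occurs more than twice. Theorem 3 shows that no bound on the number of unknowns will do in general. For each $N\ge2$, a consistency condition on standard sequences characterizes additive utility (for acts, subjective expected utility) under solvability in $N$ unknowns, yet gains no implication for finite data from solvability in $N-1$. Theorem 4 determines which finite preference tables a completion can create.

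\bigskip
\noindent{\it Journal of Economic Literature} Classification Numbers: C65, D01, D81

\smallskip
\noindent{\it 2020 Mathematics Subject} Classification Numbers: 91B08, 91B16, 91C05

\smallskip
\noindent{\it Key Words:} continuity, restricted solvability, empirical content, conjoint measurement.

\newpage
\tableofcontents

\bigskip
\begin{quote}\small
\dots\ the further empirical implications for finite data sets are not clearly identified.\\
\null\hfill K\"obberling and Wakker (2003, p.~410), on continuity
\end{quote}

\section{Introduction}

Representation theorems come in two styles. The topological approach of Debreu (1960) assumes continuity on a product of connected spaces. The algebraic approach of Krantz, Luce, Suppes and Tversky (1971) assumes restricted solvability and an Archimedean axiom. These assumptions are often called technical, but when they are joined to testable axioms they can exclude data that those axioms alone allow. K\"obberling and Wakker (2003) favor the algebraic approach on the ground that the primary empirical meaning of continuity is the solvability it implies. This paper asks what else continuity implies for finite data, and whether a stronger solvability axiom would account for it.

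Our point of departure is Ghosh, Khan and Uyan{\i}k (2022), who take up this view. They prove that restricted solvability and continuity are equivalent for order dense, weakly monotone weak orders on the interior of a convex, order-bounded subset of $\R^n$. There the completeness of the real line is given in advance, whereas the algebraic approach is designed to do without it. The empirical status of technical axioms has been studied by Pfanzagl (1968), Adams, Fagot and Robinson (1970) and Luce, Krantz, Suppes and Tversky (1990, Chapter 21). Wakker (1988) and Fuhrken and Richter (1991) treat the additive model, and Chambers, Echenique and Shmaya (2014) and Dale (2022) give general accounts of empirical content through universal sentences. Dedekind completions were studied by Narens and Luce (1976) for concatenation structures and by Vogt (1996) for additive conjoint structures. To our knowledge, the two approaches have not been compared relative to arbitrary testable axioms.

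We make this comparison for monotone preferences on finite products. Theorem \ref{t:exact} shows that the empirical meaning of continuity is exactly \emph{joint solvability}: a bounded system of weak comparisons has a solution unless a finite grid of observations rules one out. The remaining theorems concern strictly monotone, order dense and restricted solvable preferences without best or worst levels, under an Archimedean axiom stronger than the usual one. Theorem \ref{t:transfer} confirms the view of K\"obberling and Wakker for all axioms that use each variable at most twice. These include the cancellation conditions, separability and tradeoff consistency, so representation theorems based on them pass from the topological to the algebraic approach without a new proof.

Theorem \ref{t:hierarchy}, the central result, shows that the view fails in general. Consider the requirement that two ways of dividing an interval into $N$ subjectively equal steps give the same points. Under continuity, or under solvability in $N$ unknowns, it characterizes additive utility, and for acts it characterizes subjective expected utility. Under solvability in $N-1$ unknowns, even with unrestricted solvability and the Archimedean axiom, it excludes no data beyond those it excludes without them. Thus every additional unknown has empirical content. Theorem \ref{t:tables} gives a converse to Theorem \ref{t:transfer} for axioms that forbid a single finite preference table.

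Several tools are borrowed. Refutation by a grid is the exclusion test of interval analysis (Moore, 1966). Our counterexamples follow the usual construction of existentially closed models (Hodges, 1985). Counting indifferences against levels is in the spirit of Hall's (1943) free planes and Hrushovski's (1993) predimension. An acyclicity condition akin to that of Theorem \ref{t:transfer} governs completions of residuated lattices in Ciabattoni, Galatos and Terui (2012).

Section 2 sets out the definitions, Section 3 states the theorems, Section 4 applies them and Section 5 concludes. The proofs are in Appendix A and four examples are in Appendix B.

\section{The Background: Postulates and Data}

\subsection{The Continuity Postulate and Finite Data}

Fix $n\ge2$. A \emph{structure} consists of linearly ordered sets $X_1,\dots,X_n$, each with at least two elements, and a complete and transitive relation $\succsim$ on $X=\prod_iX_i$ such that $x\ge y$ implies $x\succsim y$. The sets $X_i$ are \emph{factors}, their elements are \emph{levels}, and the elements of $X$ are \emph{profiles}. Several coordinates may share one factor, in a way that is fixed throughout. Distinct factors give conjoint measurement, and a single shared factor gives acts on $n$ states.

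We write $(\alpha,y)$ for the profile with $\alpha$ in the coordinate $i$ under discussion and $y\in X_{-i}$ elsewhere, and $x\ll y$ if $x_i<y_i$ for all $i$. A set of profiles is \emph{bounded} if it lies between two profiles in the order $\le$. A \emph{substructure} is obtained by shrinking the factors. A structure is \emph{strict} if $x\ge y$ and $x\ne y$ imply $x\succ y$. It is \emph{order dense} if $x\succ y$ implies $x\succ z\succ y$ for some $z$. An \emph{extreme level} is a least or greatest element of a factor.

\begin{definition}[Continuity]
A structure is continuous if every factor is connected in its order topology, and the upper and lower sections of $\succsim$ are closed in the product topology. A completion of a structure with densely ordered factors is a continuous structure that extends it to the Dedekind completions $\hat X_i$ of its factors.
\end{definition}

\noindent Dedekind completion adds no new extreme levels. There is at most one completion, since in it $x\succ y$ holds if and only if $a\succ b$ for some $a,b\in X$ with $a\le x$ and $b\ge y$.

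\begin{remark}
Other connected topologies give nothing more. Suppose the factors are connected spaces with nontrivial continuous weak orders, and $\succsim$ is monotone and continuous. The ordered quotients of the factors are connected. If $x\succ z$, the open set $\{\alpha:(\alpha,x_{-i})\succ z\}$ can equal the closed set $\{\alpha:\alpha\ge x_i\}$ only if $x_i$ is least. So the coordinates of $x$ that are not least can be lowered, one at a time, keeping $x\succ z$. This and the dual argument show that the quotient structure is continuous.
\end{remark}

A \emph{variable} ranges over one factor and may be placed in any coordinate that has this factor. A \emph{comparison} relates two profiles of variables by $\succ$, $\succsim$ or $\sim$, or two variables of one factor by $>$, $\ge$ or $=$. It is \emph{strict} if it uses $\succ$ or $>$, and \emph{weak} otherwise. A \emph{pattern} is a finite list of comparisons. A structure \emph{realizes} it if some assignment of levels makes all of them true.

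\begin{definition}[Empirical Meaning]
A data set is a pattern. An axiom states that a given pattern is not realized, and a theory is any set of axioms. A data set is compatible with a theory under an assumption $H$ if it is realized in a structure satisfying the theory and $H$. Two assumptions have the same empirical meaning if, for every theory, the same data sets are compatible under both.
\end{definition}

\noindent Every universal statement built from comparisons is a finite conjunction of axioms in this sense. Strictness is one example. Another, for two coordinates, is the \emph{hexagon condition}:
\begin{equation}\label{e:hex}
(x_0,q)\sim(x_1,p),\quad (x_1,q)\sim(x_2,p),\quad (x_0,r)\sim(x_1,q)\quad\Longrightarrow\quad(x_1,r)\sim(x_2,q).
\end{equation}

\subsection{The Solvability Axioms}

A structure is \emph{restricted solvable} if, in every coordinate, $(\beta,y)\succsim x\succsim(\alpha,y)$ implies $(\xi,y)\sim x$ for some level $\xi$. It is \emph{unrestricted solvable} if such a $\xi$ exists for all $x$ and $y$. Both conditions concern one equation in one unknown.

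A \emph{system} in the unknowns $\xi_1,\dots,\xi_k$ is a finite list of comparisons $s\succsim t$ or $s\ge t$, whose entries are unknowns or fixed levels, together with bounds $a_j\le\xi_j\le b_j$, where $a_j<b_j$. An indifference counts as two such comparisons. A \emph{grid} assigns to each $j$ a finite set of levels in $[a_j,b_j]$ containing $a_j$ and $b_j$. Its \emph{boxes} are the sets $[c,d]=\prod_j[c_j,d_j]$ with $c_j<d_j$ consecutive in the grid. The grid \emph{refutes} the system if, for each box, some comparison of the system has $s(d)\prec t(c)$, or $s(d)<t(c)$ in the case of levels. By monotonicity, these finitely many observations show that there is no solution.

\begin{definition}[Joint Solvability]
A structure is $k$-solvable if every system in at most $k$ unknowns that no grid refutes has a solution. It is jointly solvable if it is $k$-solvable for all $k$.
\end{definition}

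\noindent A $1$-solvable structure is restricted solvable. Indeed, if $\alpha<\beta$ and $(\beta,y)\succsim x\succsim(\alpha,y)$, every grid on $[\alpha,\beta]$ has a box with $(d,y)\succsim x\succsim(c,y)$. Its factors are also densely ordered: if $a<b$ were adjacent, no grid on $[a,b]$ would refute the unsolvable system $\xi\ge b$, $a\ge\xi$.

\begin{definition}[Archimedean Axiom]
A strict structure is Archimedean if the following hold.
\begin{enumerate}[label={\normalfont(A\arabic*)},leftmargin=3em]
\item For levels $\alpha<\beta$ in a coordinate $i$, there is no bounded infinite sequence $(y^m)$ in $X_{-i}$ with $(\alpha,y^{m+1})\succsim(\beta,y^m)$ for all $m$.
\item For $z\succ z'$, no bounded sequence of profiles that is monotone in each coordinate has infinitely many terms $\succsim z$ and infinitely many terms $\precsim z'$.
\end{enumerate}
\end{definition}

\noindent In (A2) the direction of monotonicity may vary with the coordinate. Clause (A1) is a form of the usual requirement that bounded standard sequences be finite. Clause (A2) says that distinct indifference surfaces do not touch at a gap in the factors. Example 2 shows that it is a further restriction, and Theorem \ref{t:transfer} shows that it is needed.

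\begin{definition}[The Two Approaches]
A strict structure without extreme levels is called topological if it is continuous, and algebraic if it is order dense, restricted solvable and Archimedean.
\end{definition}

\section{Main Results}

The first theorem needs only weak monotonicity.

\begin{theorem}\label{t:exact}
\leavevmode
\begin{enumerate}[label={\normalfont(\alph*)}]
\item Every continuous structure is jointly solvable.
\item Every jointly solvable structure has a completion, and the two realize the same patterns.
\end{enumerate}
Hence continuity and joint solvability have the same empirical meaning.
\end{theorem}

\noindent Joint solvability is strictly weaker than continuity (Example 4). It needs no separate Archimedean axiom, since for strict structures it implies (A1) and (A2) (Lemma \ref{l:arch}). In particular, every topological structure is algebraic; order denseness follows from connectedness.

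We next ask when restricted solvability is enough. Call a pattern \emph{sequential} if its weak comparisons can be listed so that each contains a variable that occurs in it exactly once and in no earlier one. The strict comparisons are unrestricted. An axiom is sequential if the pattern it forbids is. For instance, (\ref{e:hex}) consists of sequential axioms, with the variables $x_1,x_2,r$ taken in turn.

\begin{theorem}\label{t:transfer}
\leavevmode
\begin{enumerate}[label={\normalfont(\alph*)}]
\item A strict, order dense, restricted solvable structure without extreme levels has a strict completion if and only if it is Archimedean. The completion is then isomorphic to $\R^n$ with a continuous, strictly increasing utility function.
\item An algebraic structure and its completion satisfy the same sequential axioms. Every axiom in which no variable occurs more than twice is equivalent to a sequential one.
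\end{enumerate}
Hence a theory of such axioms is compatible with the same data sets in algebraic structures as in topological structures.
\end{theorem}

We turn to the central result. A \emph{standard sequence of $N$ steps} in coordinate $i$, with \emph{gauge} $(p,q)\in X_{-i}\times X_{-i}$, is a list of levels $x_0,\dots,x_N$ with $x_0\ne x_1$ and
\[
(x_m,q)\sim(x_{m+1},p)\qquad(0\le m<N).
\]
In a strict structure its terms are strictly monotone, and $p\neq q$. Take a second sequence, with gauge $(p',q')$, in a coordinate $i'$ that has the same factor. The two are \emph{independently gauged} if $i\ne i'$, or if $p\ne p'$ and $q\ne q'$.

\begin{definition}[$N$-section Consistency]
A strict structure satisfies $\SC_N$ if any two independently gauged standard sequences of $N$ steps with the same first and last terms coincide.
\end{definition}

\noindent This is a finite set of axioms. Call a structure \emph{additive} if it is represented by $\sum_i\lambda_iv_i(x_i)$, where $\lambda_i>0$ and $v_i=v_j$ whenever $i$ and $j$ share a factor. For distinct factors this is additive conjoint measurement, and for acts it is subjective expected utility.

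\begin{theorem}\label{t:hierarchy}
Let $N\ge2$.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item An $N$-solvable algebraic structure, and in particular a topological structure, satisfies $\SC_N$ if and only if it is additive.
\item Every finite strict structure satisfying $\SC_N$ is a substructure of a countable algebraic structure that satisfies $\SC_N$ and is both $(N-1)$-solvable and unrestricted solvable.
\end{enumerate}
\end{theorem}

\noindent For continuous preferences and $N=2$, part (a) is close to the familiar midvalue conditions (Keeney and Raiffa, 1976). The new point is the exact threshold. By (b), all the structural assumptions listed there add nothing to what strictness and $\SC_N$ say about finite data. In particular they allow every strictly monotone finite table without ties, however far from additive. With one more unknown, only additive data remain. So in the chain
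\[
\text{continuous}\Rightarrow\text{jointly solvable}\Rightarrow\cdots\Rightarrow 3\text{-solvable}\Rightarrow2\text{-solvable}\Rightarrow1\text{-solvable}
\]
the first step loses no empirical meaning, while each step from $k+1$ to $k$ loses some, even among algebraic structures.

\begin{remark}
``Twice'' cannot be replaced by ``three times'' in Theorem \ref{t:transfer}. Any pattern, including those forbidden by $\SC_2$, can be written with at most three occurrences of each variable by using copies linked by equalities.
\end{remark}

Our last theorem concerns complete tables. A finite strict structure \emph{occurs} in another structure if it is isomorphic to a substructure of it. It is \emph{constructible} if its levels can be listed so that the following holds for each level $\xi$. Among the profiles made of $\xi$ and earlier levels, at most one that contains $\xi$ is indifferent to another, and if there is one, it contains $\xi$ exactly once.

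\begin{theorem}\label{t:tables}
A finite strict structure $P$ is constructible if and only if $P$ occurs in every algebraic structure in whose completion it occurs.
\end{theorem}

\section{Some Applications}

\subsection{Gorman's (1968) theorem on overlapping separable sets}

A set $A$ of coordinates is \emph{separable} if $(x_A,y)\succsim(x'_A,y)$ and $(x'_A,y')\succ(x_A,y')$ never hold together. Gorman (1968, Theorem 1) proves the following statement under topological assumptions that cover continuous, strictly increasing preferences on $\R^n$.

\begin{proposition}
In an algebraic structure, let $A$ and $B$ be separable, with $A\setminus B$, $A\cap B$ and $B\setminus A$ nonempty. Then $A\cup B$ is separable, and the preference induced on it has a representation $w_1(x_{A\setminus B})+w_2(x_{A\cap B})+w_3(x_{B\setminus A})$.
\end{proposition}

\noindent Each variable occurs twice in the definition of separability. So $A$ and $B$ are separable in the completion, where Gorman's theorem applies, and the conclusion restricts to the given structure. The same argument works for any topological theorem with sequential axioms whose conclusion passes to substructures.

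\subsection{Chew and Karni's (1994) solvability and its extensions}

For acts, Chew and Karni (1994) strengthen restricted solvability by placing the unknown outcome on a whole event. Other treatments assume certainty equivalents or midpoints. To cover all such proposals, define a \emph{solvability condition of order $k$} to be a statement, true in every topological structure, of the form
\[
\text{for all levels }a_1,\dots,a_m\text{ there are levels }\xi_1,\dots,\xi_k\text{ such that }\varphi(a,\xi),
\]
where $\varphi$ is a Boolean combination of comparisons. Chew and Karni's condition has order $1$.

\begin{proposition}
For every $k\ge1$ there is an algebraic structure that satisfies $\SC_{k+1}$ and all solvability conditions of order at most $k$, and realizes a data set that no topological structure satisfying $\SC_{k+1}$ realizes. In particular, no finite list of solvability conditions gives the algebraic approach the empirical meaning of the topological one.
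\end{proposition}

\noindent Apply Theorem \ref{t:hierarchy}(b), with $N=k+1$, to the nonadditive table of Example 1. The resulting structure has a topological completion. Since $\varphi$ is a disjunction of patterns, Lemma \ref{l:descent} carries every condition of order at most $k$ from the completion to the structure. Theorem \ref{t:hierarchy}(a) gives the rest.

\subsection{K\"obberling and Wakker's (2003) tradeoff consistency}

For a strict preference over acts, write $\alpha_ix$ for the act with $\alpha$ in state $i$ and $x$ elsewhere. Tradeoff consistency, in its form for expected utility, forbids
\[
\alpha_ix\sim\beta_iy,\qquad\gamma_ix\sim\delta_iy,\qquad\alpha'_jv\sim\beta_jw,\qquad\gamma_jv\sim\delta_jw,\qquad\alpha'>\alpha.
\]
Each variable occurs twice, so Theorem \ref{t:transfer} applies and the two approaches agree on this axiom. The condition $\SC_2$, uniqueness of utility midpoints, characterizes the same model in topological structures. Yet in algebraic structures it allows every strictly monotone finite table without ties, even if all certainty equivalents exist. Whether solvability can stand in for continuity therefore depends on how a model is axiomatized.

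\section{Concluding Remark}

For monotone preferences on finite products, the further implications of continuity are those of solving simultaneous comparisons, and they are not exhausted by any fixed number of unknowns. Two questions remain open. Our grids rely on monotonicity, and we have no counterpart of Theorem \ref{t:exact} without it. Also, Theorem \ref{t:tables} treats one forbidden table at a time, and we do not characterize all the theories that are preserved by completion.

\appendix

\section{Proofs of the Results}

Until a numerical utility is introduced, $u$ denotes the quotient map from $X$ onto the linearly ordered set $Z=X/\!\sim$. Suprema and infima are taken in the Dedekind completion $\hat Z$. In a continuous structure $u$ is continuous, so every strict comparison holds on an open set of assignments.

Suppose the factors are densely ordered. For $x\in\hat X=\prod_i\hat X_i$, put
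\begin{align*}
L(x)&=\{a\in X:\text{ for each }i,\ a_i<x_i\text{ or }a_i=\min X_i\},& u^-(x)&=\sup u(L(x)),\\
H(x)&=\{b\in X:\text{ for each }i,\ b_i>x_i\text{ or }b_i=\max X_i\},& u^+(x)&=\inf u(H(x)).
\end{align*}
Both functions are weakly increasing, $u^-\le u^+$, and $u^-\le u\le u^+$ on $X$. The sets $\{x:a\in L(x)\}$ and $\{x:b\in H(x)\}$ are open, so $u^-$ is lower and $u^+$ is upper semicontinuous. Thus, \emph{if $u^-=u^+$, this function represents a completion.}

We use two families of systems, with arbitrary bounds:
\begin{enumerate}[label=(E\arabic*),leftmargin=3em]
\item $(\alpha,\xi)\succsim(\beta,\xi)$, where $\alpha<\beta$ and $\xi$ consists of $n-1$ unknowns;
\item $\xi\succsim z$ and $z'\succsim\xi$, where $z\succ z'$ and $\xi$ consists of $n$ unknowns.
\end{enumerate}
A system (E2) never has a solution, and a system (E1) has none in a strict structure.

\begin{lemma}\label{l:completion}
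If the factors are densely ordered and every system {\normalfont(E2)} has a refuting grid, then the structure has a completion.
\end{lemma}

\begin{proof}
Fix $x\in\hat X$ and let $\mu=\sup\{u(a):a\in X,\ a\le x\}$, so that $u^-(x)\le\mu\le u^+(x)$. Suppose $\mu<u^+(x)$. Every element of $\hat Z$ is both a supremum and an infimum of elements of $Z$. So there are profiles $z,z'$ with $\mu\le u(z')<u(z)\le u^+(x)$. Consider (E2) with bounds $a\in L(x)$ and $b\in H(x)$.

Every grid has a box with $c\le x$ and $d\in H(x)$. If $x_i<b_i$, let $c_i$ be the last grid point not above $x_i$; otherwise $b_i=\max X_i$, and we take the last two grid points. For this box $d\succsim z$ and $z'\succsim c$. So no grid refutes the system, a contradiction. If $u^-(x)<\mu$, argue in the same way with a box that has $c\in L(x)$ and $d\ge x$. Hence $u^-=u^+$.
\end{proof}

\begin{lemma}\label{l:descent}
Let a $k$-solvable structure have a completion. Consider a pattern in at most $k$ variables, whose entries may also be fixed levels of the structure. If the completion realizes it, so does the structure.
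\end{lemma}

\begin{proof}
Let $\xi$ realize the pattern in the completion. The strict comparisons hold throughout some box $[a,b]\ni\xi$ whose corners $a\ll b$ consist of levels of the structure. The weak comparisons form a system with these bounds. A refuting grid would exclude $\xi$, by monotonicity of the completion. So the system has a solution in the structure, and this solution realizes the pattern.
\end{proof}

\begin{lemma}\label{l:arch}
A strict structure in which all systems {\normalfont(E1)} and {\normalfont(E2)} have refuting grids is Archimedean.
\end{lemma}

\begin{proof}
Let $(y^m)$ violate (A1), and take a grid refuting (E1) on a box that contains the sequence. Two terms $y^m,y^l$ with $m<l$ lie in one grid box $[c,d]$. By transitivity and monotonicity, $(\alpha,d)\succsim(\alpha,y^l)\succsim(\beta,y^m)\succsim(\beta,c)$, a contradiction. A sequence violating (A2) eventually stays in one box $[c,d]$ of any grid that covers it. Then $d\succsim z$ and $z'\succsim c$, so that grid does not refute (E2).
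\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
{\bf(a)} Let a system have no solution in $K=\prod_j[a_j,b_j]$. This set is compact because the factors are connected. For each $\xi\in K$ some comparison fails, say $s(\xi)\prec t(\xi)$; a comparison of levels is treated alike. By continuity, $\xi$ has a neighborhood $W$ in $K$, a product of closed intervals, such that $s(d)\prec t(c)$ for all $c,d\in W$. Finitely many such $W$ cover $K$. Form a grid from the endpoints of their intervals. Each grid box $[c,d]$ contains a point $\xi$ with $c\ll\xi\ll d$, and any chosen $W$ that contains $\xi$ contains the box. So the grid refutes the system.

{\bf(b)} The factors are densely ordered, and Lemma \ref{l:completion} gives a completion. By Lemma \ref{l:descent} it realizes no new pattern. It therefore satisfies the same theories and realizes the same data sets as the structure.
\end{proof}

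\begin{proof}[Proof of Theorem \ref{t:transfer}]
{\bf(a)} A strict completion is Archimedean by Theorem \ref{t:exact}(a) and Lemma \ref{l:arch}, and this property passes to substructures. Conversely, let the structure be algebraic. Its factors are densely ordered, by strictness, order denseness and restricted solvability.

\emph{Step 1: $u^-=u=u^+$ on $X$.} Let $a\succ z$, and choose $z'$ with $a\succ z'\succ z$ and a level $\alpha<a_1$. Either $(\alpha,a_{-1})\succsim z'$, or restricted solvability gives a level below $a_1$ at which indifference with $z'$ holds. So the first coordinate of $a$ can be lowered while keeping $a\succ z$. Repeating this in each coordinate gives $a'\ll a$ with $a'\succ z$. Hence $u^-(a)=u(a)$. The argument for $u^+$ is symmetric.

\emph{Step 2: $u^-=u^+$ on $\hat X$.} Otherwise take $x$ with $u^-(x)<u^+(x)$ and with the least number $r\ge1$ of coordinates outside the original factors. Let $x_i\notin X_i$. By order denseness there are $z,z'$ with $u^-(x)<u(z')<u(z)<u^+(x)$. By Step 1, profiles $a\le x$ in $X$ have $a\prec z'$, and profiles $b\ge x$ in $X$ have $b\succ z$. If $r=1$, restricted solvability gives $(\xi,x_{-i})\sim z$. This profile is $\le x$ or $\ge x$, a contradiction.

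Let $r\ge2$, and take $\alpha\in X_i$ and $y\in X_{-i}$ with $\alpha<x_i$ and $y\gg x_{-i}$. By minimality of $r$,
\[
u^-(x_i,y)=u^+(x_i,y)\ge u^+(x)>u(z).
\]
So there is $\alpha'\in X_i$ with $\alpha<\alpha'<x_i$ and $(\alpha',y)\succ z$. Again by minimality,
\[
u^+(\alpha',x_{-i})=u^-(\alpha',x_{-i})\le u^-(x)<u(z').
\]
So there is $y'\in X_{-i}$ with $x_{-i}\ll y'\le y$ and $(\alpha',y')\prec z'$. Iterating from $(\alpha',y')$ produces a sequence that violates (A2). Thus $\hat u=u^-=u^+$ represents a completion.

\emph{Step 3: the completion is strict.} Suppose $\hat u(\alpha,y)=\hat u(\beta,y)$ with $\alpha<\beta$. By monotonicity we may take $\alpha,\beta\in X_i$. Let $y^m\in X_{-i}$ with $y^m\ll y$. Some element of $X_{-i}$ lies strictly between them, so $u(\beta,y^m)<\hat u(\beta,y)=\hat u(\alpha,y)$. By continuity there is $y^{m+1}\in X_{-i}$ with $y^m\ll y^{m+1}\ll y$ and $(\alpha,y^{m+1})\succ(\beta,y^m)$. Iteration contradicts (A1).

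\emph{Step 4: the completed factors are copies of $\R$.} Work in the completion, with all but two coordinates fixed. In the second coordinate take a strictly decreasing sequence $q_m$ with an infimum $p$. For an interval $[a,b]$ in the first, Theorem \ref{t:exact}(a) gives grids refuting $(\xi,p)\succsim(\xi,q_m)$. Suppose no point of these grids lies strictly between two levels $c<d$ of $[a,b]$. Then $(d,p)\prec(c,q_m)$ for all $m$, so $(d,p)\precsim(c,p)$, contrary to strictness. Hence every compact interval of every factor is separable, and so is isomorphic to a real interval.

Next fix $p<q$, and from any $x_0$ choose $x_{m+1}$ with $(x_{m+1},p)\succsim(x_m,q)$ for as long as possible. An infinite sequence of this kind is increasing, and it is unbounded by (A1) for the completion. If the process stops at $x_m$, the equation $(\alpha,p)\sim(x_m,f(\alpha))$ defines an order embedding $f$ of $\{\alpha:\alpha\ge x_m\}$ in $[p,q]$. In both cases the factor has a countable cofinal subset. By symmetry it has a countable coinitial subset. Being separable, connected and without extreme levels, it is isomorphic to $\R$. Finally, a continuous weak order on $\R^n$ has a continuous utility function (Debreu, 1954).

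\medskip
{\bf(b)} Let $\xi$ realize a sequential pattern in the completion. Treat each weak comparison that holds strictly at $\xi$ as strict, and the others as equations $E_1,\dots,E_r$, in the given order. Each $E_l$ has a variable $\eta_l$ that occurs once in it and in no earlier equation. We show by induction on $l$ that every product $V$ of open intervals around $\xi$ contains an assignment of original levels satisfying $E_1,\dots,E_l$. The case $l=0$ holds by density.

For the induction step, choose original levels $\alpha<\beta$ on either side of the value of $\eta_l$, within its interval. By strictness, $E_l$ fails in opposite directions when $\eta_l$ is changed to $\alpha$ and to $\beta$. This stays true when the other variables range over a smaller neighborhood $V'\subseteq V$. Take an assignment of original levels in $V'$ satisfying $E_1,\dots,E_{l-1}$. Reset $\eta_l$ within $[\alpha,\beta]$ so that $E_l$ holds. This is possible by restricted solvability, or trivially if $E_l$ equates two levels, and it leaves the earlier equations intact. For $l=r$ and $V$ small, the strict comparisons hold as well. So the original structure realizes the pattern.

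Now let no variable occur more than twice in a pattern. Join two comparisons when they share a variable. A connected component with no strict comparison can be deleted, since it is satisfied by giving all variables of each factor one value. List the remaining weak comparisons by decreasing distance from the set of strict ones. Each shares a variable with a comparison at a smaller distance. That variable occurs in it once, and occurs in no earlier comparison. So the pattern is sequential.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:hierarchy}(a)]
In an additive structure the terms of a standard sequence are equally spaced in $v_i$, so $\SC_N$ holds. Conversely, let an $N$-solvable algebraic structure satisfy $\SC_N$. Identify its completion with $\R^n$. It suffices to show that the completion is additive.

\emph{Step 1: local sections.} Fix coordinates $i\ne j$, a level $e$ in coordinate $i$, and $p^*\in\R^{n-1}$. Define $T_{pq}(x)$ by $(T_{pq}(x),p)\sim(x,q)$. Near $(x,p,q)=(e,p^*,p^*)$ this map and its first $N$ iterates exist, are jointly continuous, and are strictly increasing in $x$ and $q$. Also $T_{pp}(x)=x$. Hence, for $(a,b,p)$ near $(e,e,p^*)$, there is a $q$ that agrees with $p$ off coordinate $j$ and has $T^N_{pq}(a)=b$. It depends continuously on $(a,b,p)$, and equals $p$ exactly when $a=b$. Write $S_{ij}(a,b,p)$ for the list of terms $T^m_{pq}(a)$, $0\le m\le N$. No other value of $q_j$, near or far, leads from $a$ to $b$ in $N$ steps, because raising $q_j$ raises every term after the first.

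The $N-1$ interior terms and $q_j$ are $N$ unknowns. So by Lemma \ref{l:descent} they are original levels whenever $a$, $b$ and the entries of $p$ are. For such arguments with $a\ne b$, $\SC_N$ gives
\begin{equation}\label{e:sections}
S_{ij}(a,b,p)=S_{i'j'}(a,b,p')\quad\text{if the two sequences are independently gauged.}
\end{equation}
Being independently gauged is an open condition. By density and continuity, (\ref{e:sections}) holds for real arguments too.

\emph{Step 2: every coordinate plane is additive.} Fix all coordinates except $i$ and $j$, and identify $p$ and $q$ with their $j$th entries. Take $(x_0,p)$ and $(x_0,q)$ close to a given point of the plane, with $p\ne q$, and put $x_m=T^m_{pq}(x_0)$. These terms form $S_{ij}(x_0,x_N,p)$. The sequence $S_{ij}(x_0,x_N,q)$ has a gauge $(q,r)$ with $r\ne q$. By (\ref{e:sections}) the two coincide, so $(x_0,r)\sim(x_1,q)$ and $(x_1,r)\sim(x_2,q)$. The first indifference determines $r$. Thus (\ref{e:hex}) holds on a small open rectangle around each point.

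We use two known facts about a continuous, strictly increasing preference on an open rectangle, bounded or not. If it satisfies the hexagon condition, it has a continuous additive representation (Debreu, 1960; Wakker, 1989, Theorem III.4.1). If it has such a representation near each point, it has one on the whole rectangle (Chateauneuf and Wakker, 1993). So every coordinate plane has a continuous additive representation.

\emph{Step 3: each factor has one scale.} Let $v$ be the utility of coordinate $i$ in one plane, and $v'$ the utility of coordinate $i'$ in the same or another plane, where $i$ and $i'$ have the same factor. Choose $p$ and $p'$ in the respective planes, with $p\ne p'$ if $i=i'$. For $a\ne b$ close to a given level, $q$ is close to $p$ and $q'$ is close to $p'$, so (\ref{e:sections}) applies. Therefore $v'\circ v^{-1}$ carries short arithmetic progressions near any point to arithmetic progressions. It is continuous and satisfies Jensen's equation locally, so it is affine.

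Choose one such utility for each factor, and put $t_i=v_i(x_i)$. The domain becomes a product of open intervals. The $(i,j)$-plane through $t$ is represented by $m_{ij}t_i+t_j$, where $m_{ij}=m_{ij}(t)>0$ does not depend on $t_i$ or $t_j$.

\emph{Step 4: the slopes are constant.} For $n=2$ we are done. Otherwise take distinct $i,j,l$ and fix the other coordinates. Near $t$, the indifference surface through $t$ is a graph $t_l=g(t_i,t_j)$ over a rectangle. The function $g$ is affine in each variable separately, hence a polynomial. Its partial derivatives at the given point are $-m_{il}$ and $-m_{jl}$, and it is constant along the line through that point with direction $(1,-m_{ij})$. So $m_{ij}=m_{il}/m_{jl}$, and the right side does not depend on $t_l$. As $l$ was arbitrary, all slopes are constant, and $m_{ij}=\lambda_i/\lambda_j$ for some positive vector $\lambda$.

Suppose $\lambda\cdot t=\lambda\cdot t'$ and $t\ne t'$. Lower a coordinate with $t_i>t'_i$ and raise one with $t_j<t'_j$, keeping $\lambda\cdot t$ fixed, until one of them reaches its target. This preserves indifference, and finitely many such moves lead to $t'$. So $t\sim t'$. By strict monotonicity, $\lambda\cdot t$ represents the preference.
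\end{proof}

For the remaining proofs, let $F$ be a finite strict structure whose levels are identified, in order, with real numbers. Let $u:\R^n\to\R$ be strictly increasing and represent $F$. Adding a finite set $U$ of \emph{new} real levels, each to a specified factor, gives a larger strict structure. A profile of it is new if it contains a new level. A value of $u$ on it is new if it is not taken on $F$. Put
\[
\tau(U)=\#\{\text{new profiles}\}-\#\{\text{new values}\}.
\]
This counts the independent indifferences that $U$ creates. Each further profile brings at most one further value, so for every set $C$ of new profiles
\begin{equation}\label{e:count}
\tau(U)\ge|C|-\#\{\text{new values taken on }C\}.
\end{equation}

\begin{lemma}\label{l:generic}
For every finite strict $F$ and every $k\ge1$, there is a smooth $u:\R^n\to\R$ that represents $F$, has all first partial derivatives bounded below by a positive constant, and satisfies $\tau(U)\le|U|$ whenever $|U|\le k$.
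\end{lemma}

\begin{proof}
Let $f$ represent $F$. For small $c>0$, the function $g(a)=f(a)-c\sum_ia_i$ is increasing on the profiles of $F$. In each coordinate choose smooth nonnegative weights $\phi_{i,\alpha}(t)$ on the levels $\alpha$, with sum one. Let the weight be concentrated on $\alpha$ at $t=\alpha$, pass monotonically from each level to the next, and be constant beyond the extreme levels. Then
\[
u_0(x)=c\sum_ix_i+\sum_ag(a)\prod_i\phi_{i,a_i}(x_i)
\]
extends $f$, and its partial derivatives are at least $c$.

Let $V$ be the space of functions $e^{-|x|^2}\pi(x)$, where $\pi$ is a polynomial of degree at most $d$ that vanishes on the profiles of $F$. Take $d$ at least the number of profiles obtained by adding $k$ levels to every factor. By polynomial interpolation, for each $U$ with $|U|\le k$, the values of $w\in V$ at the new profiles can be prescribed freely. For small $w\in V$, the function $u=u_0+w$ extends $f$ and has partial derivatives at least $c/2$. We show that almost every $w$ has the remaining property.

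Suppose $\tau(U)>j=|U|$. For each value choose one profile that takes it, an old profile if possible. Exactly $\tau(U)$ new profiles are not chosen. Take $j+1$ of them, $e_0,\dots,e_j$, and let $e'_l$ be the chosen profile with the same value as $e_l$. Regard the new levels as variables $\xi$, ranging over the open subset of $\R^j$ on which they are new and distinct within each factor. Then $(\xi,w)$ is a zero of
\[
\Phi(\xi,w)=\big((u_0+w)(e_l(\xi))-(u_0+w)(e'_l(\xi))\big)_{l=0}^{j}\in\R^{j+1}.
\]
The profiles $e_l$ are new, distinct from one another and distinct from all the $e'_l$. So the derivative of $\Phi$ in $w$ is onto everywhere. The zero set of $\Phi$ is therefore a manifold of dimension $j+\dim V-(j+1)<\dim V$, and its projection to $V$ has measure zero. Only finitely many maps $\Phi$ arise for $j\le k$. Choose a small $w$ outside these null sets.
\end{proof}

\begin{lemma}\label{l:safe}
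Let $F$ satisfy $\SC_N$, and take $u$ from Lemma \ref{l:generic} with $k=N-1$. Then $\SC_N$ still holds after any $N-1$ or fewer real levels are added.
\end{lemma}

\begin{proof}
Suppose two sequences, with gauges $(p,q)$ and $(p',q')$, violate $\SC_N$. Let $U$ be the set of new levels among their terms and gauges. Then $U$ is nonempty, and $\tau(U)\le|U|\le N-1$.

Suppose first that one of the gauges contains a new level. The $N$ indifferences of its sequence have distinct values, and each joins two distinct profiles, at least one of them new. Each thus supplies either two new profiles and one new value, or at least one new profile and no new value. By (\ref{e:count}), $\tau(U)\ge N$, a contradiction.

So both gauges are old. Let $C$ be the set of new profiles in the $2N$ indifferences, and $W$ the set of new values taken on $C$. Each profile in $C$ has exactly one new entry, namely its term.

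Every level in $U$ appears in at least two profiles of $C$. An interior term appears with both members of its gauge. The first term appears with $q$ and with $q'$, and the last with $p$ and with $p'$; in each case the two profiles differ because the sequences are independently gauged. Hence $|C|\ge2|U|$.

Every value in $W$ is taken on at least two profiles of $C$, the two sides of an indifference. Moreover, one of the sequences has a new term, and it also has an old one because it has $N+1>|U|$ terms. A new term is then adjacent to an old one, so some profile of $C$ has an old value. Hence $|C|\ge2|W|+1$.

Adding the two bounds gives $|C|-|W|>|U|$. By (\ref{e:count}), $\tau(U)>|U|$, a contradiction.
\end{proof}

We also use \emph{tie-breaking}. In a finite strict structure, the utilities of selected profiles can be changed slightly so that each of them is indifferent to no other profile. All strict preferences are kept, and so are all comparisons among the unselected profiles.

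\begin{proof}[Proof of Theorem \ref{t:hierarchy}(b)]
We build a chain $F_0\subseteq F_1\subseteq\cdots$ of finite strict structures satisfying $\SC_N$, starting from the given one. At each stage we take $u$ as in Lemma \ref{l:safe} and perform one of the following tasks, whose fixed levels and bounds lie in the current structure.
\begin{enumerate}[(i)]
\item Given an equation $(\xi,y)\sim x$, add its real solution. It exists because $u$ maps each coordinate line onto $\R$.
\item Given a system, check whether it has a real solution under $u$. If so, and if it has at most $N-1$ unknowns, add a solution. If it has no real solution, add the points of a refuting grid, which exists by Theorem \ref{t:exact}(a), and break the ties at all new profiles. In the remaining case do nothing.
\end{enumerate}
Adding a solution preserves $\SC_N$ by Lemma \ref{l:safe}. Adding a grid preserves it because every level in a violation belongs to a profile that is indifferent to another. The grid still refutes the system after tie-breaking, since refutation uses only strict comparisons. Solutions and refuting grids persist at later stages.

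There are countably many tasks over each $F_m$, so we can schedule them so that each is eventually performed. The union of the chain is countable and strict, satisfies $\SC_N$, and is unrestricted solvable and $(N-1)$-solvable. In particular its factors are densely ordered. With unrestricted solvability this gives order denseness. There are no extreme levels: for $y\ll y'$, the solutions of $(\xi,y)\sim(\alpha,y')$ and $(\xi,y')\sim(\alpha,y)$ lie above and below $\alpha$. Finally, the systems (E1) and (E2) have no real solution at any stage, so they all acquire refuting grids. By Lemma \ref{l:arch} the union is Archimedean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:tables}]
Let $P$ be constructible, and regard its levels as variables. Form the pattern consisting of all its strict comparisons, together with one indifference for each level that creates a tie in the listing. The other indifferences of $P$ follow by transitivity. So realizing this pattern is the same as containing a copy of $P$. The pattern is sequential, and Theorem \ref{t:transfer}(b) applies.

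For the converse, let $P$ be any finite strict structure. We build a chain of finite strict structures from $F_0=P$. Call the levels added later \emph{proper}, and call a profile proper if all its entries are. At each stage extend the current structure to $\R^n$ by Lemma \ref{l:generic}, and perform one of these tasks.
\begin{enumerate}[(i)]
\item Add a level between two given levels, or above or below a given level. Break the ties at all new profiles.
\item Add a refuting grid for a given system (E1) or (E2). Break the ties at all new profiles.
\item If an equation $(\xi,y)\sim x$ with proper $x$ and $y$ has no solution yet, add its real solution. Break the ties at all new profiles except $(\xi,y)$.
\end{enumerate}
Schedule the tasks so that each is eventually performed. Let $M^*$ be the union, and $M$ its substructure of proper levels.

By induction, no proper profile is ever indifferent to an improper one. So every solution of an equation in (iii) is proper, and $M$ is unrestricted solvable. By (i), the factors of $M$ are densely ordered, have no extreme levels, and have the same Dedekind completions as those of $M^*$. By (ii) and Lemmas \ref{l:completion} and \ref{l:arch}, $M^*$ has a completion and is Archimedean. Hence $M$ is algebraic. Its completion is that of $M^*$, and so contains $P$.

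On the other hand, listing levels in the order in which they were added shows that every finite substructure of $M$ is constructible. So if $P$ is not constructible, it occurs in the completion of $M$ but not in $M$.
\end{proof}

\section{Examples}

The first example supplies the data set used in Section 4.2.

\medskip
\noindent{\bf1.} On $\{0,1,2\}^2$ take the utilities
\[
\begin{array}{c|ccc}
 &x_2=0&x_2=1&x_2=2\\\hline
x_1=0&1&2&5\\
x_1=1&3&6&7\\
x_1=2&4&8&9
\end{array}
\]
This structure is strict and has no ties, so it satisfies every $\SC_N$. It has $(1,0)\succ(0,1)$, $(2,1)\succ(1,2)$ and $(0,2)\succ(2,0)$. In an additive representation the left sides and the right sides would have the same sum, so none exists. For $n>2$, order $\{0,1,2\}^n$ lexicographically by the last $n-2$ coordinates and then by the table.

\medskip
The second example shows that (A2) does not follow from the other algebraic assumptions.

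\medskip
\noindent{\bf2.} Let both factors be $S=\Q+\sqrt2$. Choose $s:\R\setminus\{0\}\to\R$ as follows. On each half-line it increases with $|x|$ from $-\infty$ to $+\infty$, takes its integer values at points of $S$, and is linear between these points. Then $s(x)\in\Q$ if and only if $x\in S$. Let $h$ be the symmetric function that equals $1$ if $x,y>0$, equals $0$ if $x,y<0$, and equals $s(x)-s(y)$ truncated to $[0,1]$ if $x>0>y$. Put $u(x,y)=x+y+h(x,y)$.

The function $h$ is weakly increasing and bounded, so the structure is strict and satisfies (A1). For $y\in S$, the map $u(\cdot,y)$ extends to a piecewise linear homeomorphism of $\R$ with rational slopes and breakpoints in $S$. It carries $S$ onto $\Q+2\sqrt2$. So the structure is unrestricted solvable and order dense. But $u>1$ in the positive quadrant and $u<0$ in the negative one. Take $z,z'$ with $0<u(z')<u(z)<1$. In a completion the origin would be both $\succsim z$ and $\precsim z'$. So there is no completion, and (A2) fails by Theorem \ref{t:transfer}(a).

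\medskip
The third example, classical in the theory of webs, shows that the last assertion of Theorem \ref{t:transfer} fails without an Archimedean axiom.

\medskip
\noindent{\bf3.} Order the group of maps $t\mapsto at+b$, with rational $a>0$ and $b$, lexicographically by $(a,b)$. Rank pairs of group elements by their product. This structure is strict, order dense and unrestricted solvable, and it satisfies (\ref{e:hex}), as every group does. Let $e$ be the identity, and take $g,h$ with $gh>hg$. Then $(g,e)\sim(e,g)$, $(h,e)\sim(e,h)$ and $(g,h)\succ(h,g)$. These data are not additive, so no topological structure satisfying (\ref{e:hex}) realizes them.

\medskip
The last example shows that joint solvability does not imply continuity.

\medskip
\noindent{\bf4.} Rank $\Q^2$ by $x_1+x_2$. A system is then a finite set of weak linear inequalities with rational coefficients. If it has no rational solution, it has no real one. By compactness there is $\varepsilon>0$ such that, at each point within the bounds, some inequality fails by at least $\varepsilon$. Every sufficiently fine rational grid therefore refutes the system. The structure is jointly solvable, although its factors are not connected.

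\section*{References}
\addcontentsline{toc}{section}{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{1pt}}
\item Adams, E. W., R. F. Fagot and R. E. Robinson (1970): ``On the empirical status of axioms in theories of fundamental measurement,'' \emph{Journal of Mathematical Psychology}, 7, 379--409.
\item Chambers, C. P., F. Echenique and E. Shmaya (2014): ``The axiomatic structure of empirical content,'' \emph{American Economic Review}, 104, 2303--2319.
\item Chateauneuf, A. and P. Wakker (1993): ``From local to global additive representation,'' \emph{Journal of Mathematical Economics}, 22, 523--545.
\item Chew, S. H. and E. Karni (1994): ``Choquet expected utility with a finite state space: commutativity and act-independence,'' \emph{Journal of Economic Theory}, 62, 469--479.
\item Ciabattoni, A., N. Galatos and K. Terui (2012): ``Algebraic proof theory for substructural logics: cut-elimination and completions,'' \emph{Annals of Pure and Applied Logic}, 163, 266--290.
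\item Dale, R. (2022): ``The model theory of falsification,'' arXiv:2209.12067.
\item Debreu, G. (1954): ``Representation of a preference ordering by a numerical function,'' in \emph{Decision Processes}, Wiley, 159--165.
\item Debreu, G. (1960): ``Topological methods in cardinal utility theory,'' in \emph{Mathematical Methods in the Social Sciences}, Stanford University Press, 16--26.
\item Fuhrken, G. and M. K. Richter (1991): ``Additive utility,'' \emph{Economic Theory}, 1, 83--105.
\item Ghosh, A., M. A. Khan and M. Uyan{\i}k (2022): ``Continuity postulates and solvability axioms in economic theory and in mathematical psychology: a consolidation of the theory of individual choice,'' arXiv:2202.08415.
\item Gorman, W. M. (1968): ``The structure of utility functions,'' \emph{Review of Economic Studies}, 35, 367--390.
\item Hall, M. (1943): ``Projective planes,'' \emph{Transactions of the American Mathematical Society}, 54, 229--277.
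\item Hodges, W. (1985): \emph{Building Models by Games}, Cambridge University Press.
\item Hrushovski, E. (1993): ``A new strongly minimal set,'' \emph{Annals of Pure and Applied Logic}, 62, 147--166.
\item Keeney, R. L. and H. Raiffa (1976): \emph{Decisions with Multiple Objectives}, Wiley.
\item K\"obberling, V. and P. P. Wakker (2003): ``Preference foundations for nonexpected utility: a generalized and simplified technique,'' \emph{Mathematics of Operations Research}, 28, 395--423.
\item Krantz, D. H., R. D. Luce, P. Suppes and A. Tversky (1971): \emph{Foundations of Measurement}, Vol.~I, Academic Press.
\item Luce, R. D., D. H. Krantz, P. Suppes and A. Tversky (1990): \emph{Foundations of Measurement}, Vol.~III, Academic Press.
\item Moore, R. E. (1966): \emph{Interval Analysis}, Prentice-Hall.
\item Narens, L. and R. D. Luce (1976): ``The algebra of measurement,'' \emph{Journal of Pure and Applied Algebra}, 8, 197--233.
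\item Pfanzagl, J. (1968): \emph{Theory of Measurement}, Physica-Verlag.
\item Vogt, F. (1996): ``On the order-completion of additive conjoint structures,'' \emph{Acta Mathematica Universitatis Comenianae}, 65, 195--214.
\item Wakker, P. (1988): ``The algebraic versus the topological approach to additive representations,'' \emph{Journal of Mathematical Psychology}, 32, 421--435.
\item Wakker, P. (1989): \emph{Additive Representations of Preferences}, Kluwer.
\end{list}}

\end{document}
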